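\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\PoS}{\mathrm{PoS}}

\title{Tight Bounds on the Inefficiency of Bidirectional Firewall Adoption: How Much Regulation Is Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khouzani, Sen and Shroff modeled the adoption of non-cooperating bidirectional firewalls by a large population of Internet service providers (ISPs) under uniformly targeted attacks. They defined prices of anarchy and of shortsightedness, but bounded neither. We determine the worst case of both, over all admissible firewalls and prices, in terms of the ratio $\lambda$ of attack rate to detection rate. For identical ISPs, both equal an explicit algebraic function that rises from $4/3$ and grows as $(4\lambda)^{1/3}/3$, while the best equilibrium is within a factor $2$ of optimal. If subnet sizes and prices vary, and $\lambda$ refers to the largest subnet, the worst-case price of anarchy grows as $\lambda^{2/3}/4$, and selecting the best equilibrium saves only a factor of order $(\ln\lambda)^{1/3}$. Finally, for identical ISPs, a mandate guarantees a bounded loss of efficiency if and only if it exempts a fraction $O(\lambda^{-1/2})$ of them.
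\end{abstract}

\section{Introduction}

An ISP that filters its traffic in both directions protects other networks as well as its own, so voluntary adoption tends to fall short of the social optimum. Whether this justifies regulation depends on the size of the shortfall. Khouzani, Sen and Shroff~\cite{KSS} introduced a model of this problem, showed the direction of several effects, and asked what changes when ISPs differ in costs and subnet sizes. We determine how large the inefficiency can be, with and without such differences.

The governing quantity is the \emph{load} $\lambda$, the number of attacks that reach an unprotected subnet during the mean time needed to detect one. A subnet is either intruded or not, so its losses saturate at high load. An ISP then gains little from a single leaky filter, even when two filters in series would make it almost safe.

We keep the main assumptions of~\cite{KSS}. Individual ISPs are negligible, attacks are uniform over addresses, and firewalls do not cooperate and filter incoming traffic at least as well as outgoing traffic. Our findings are as follows (see Table~\ref{tab:results}).
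\begin{itemize}
\item For identical ISPs, we compute the worst-case price of anarchy exactly at every load. It is unbounded in $\lambda$, but it exceeds $2$ only when zero adoption is an equilibrium. The best equilibrium is always within a factor $2$ of optimal.
\item Unequal prices leave the growth of the price of anarchy unchanged. They can, however, make the \emph{only} equilibrium inefficient by a factor of order $\lambda^{1/3}$.
\item Unequal subnet sizes raise the exponent from $1/3$ to $2/3$. When prices vary as well, we find the leading constant for both the worst and the best equilibrium.
\item If all but a fraction $\epsilon$ of identical ISPs are compelled to adopt, the worst-case ratio is $\frac13(4\lambda\epsilon^2)^{1/3}$, up to an additive constant.
\item For identical ISPs, the largest factor by which shortsightedness can lower the social cost is exactly the worst-case price of anarchy.
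\end{itemize}

\begin{table}[t]
\centering
\caption{Worst-case inefficiency when all loads are at most $\lambda$ (asymptotics as $\lambda\to\infty$)}\label{tab:results}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}\hline
sizes & prices & price of anarchy & price of stability\\ \hline
equal & equal & $R(\lambda)\sim\frac13(4\lambda)^{1/3}$ & at most $2$\\
equal & arbitrary & $\sim\frac13(4\lambda)^{1/3}$ & $\Theta(\lambda^{1/3})$\\
arbitrary & equal & $\sim\frac14\lambda^{2/3}$ & $\Theta(\lambda^{1/2})$\\
arbitrary & arbitrary & $\sim\frac14\lambda^{2/3}$ & $\sim\frac14(3\lambda^2/\ln\lambda)^{1/3}$\\ \hline
\end{tabular}
\end{table}

\paragraph*{Related Literature}
The closest work is~\cite{KSS} and its sequel on seeding and mandating policies~\cite{KSS2}. Jiang, Anantharam and Walrand~\cite{JAW} bound the price of anarchy of two-way filtering when losses are linear in the unfiltered traffic. Their bound is a constant when traffic and damages are balanced. For propagating attacks, Lelarge and Bolot~\cite{LB} exhibit coexisting good and bad equilibria, and La~\cite{La} bounds the price of anarchy in terms of the largest exposure. Tipping in security games goes back to Kunreuther and Heal~\cite{KH}. Imperfect vaccines are also known to produce multiple equilibria~\cite{Chen,RG}, through the same saturation effect that operates here.

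Our upper bounds start from the variational inequality used for selfish routing~\cite{CSS} and in smoothness arguments~\cite{Rough}. The low-load limit $4/3$ is the constant of Roughgarden and Tardos~\cite{RT}. The ladder of prices in Theorem~\ref{thm:posboth} adapts the harmonic example of Anshelevich et al.~\cite{ADK}.

Our additions are (a)~matching upper and lower bounds for filtering with saturating losses, which to our knowledge had none, (b)~a separation of the effects of unequal sizes and unequal prices, and (c)~a sharp bound on what partial mandates can guarantee.

\section{System Model}

In~\cite{KSS}, an attack succeeds with probability $1$ if neither its origin nor its target has the firewall. It succeeds with probability $\Pi_1$ if only the origin has it, $\pi_0$ if only the target has it, and $\pi_1$ if both do. The admissible firewalls are those with
\begin{equation}\label{eq:adm}
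0\le\pi_0\Pi_1\le\pi_1\le\pi_0\le\Pi_1\le1 .
\end{equation}
Our examples use the \emph{symmetric firewall with leak $s$}, given by $\pi_0=\Pi_1=s$ and $\pi_1=s^2$.

The \emph{coverage} $X$ is the fraction of addresses that lie behind a firewall. Attacks on a non-adopter and on an adopter succeed with probabilities
\[
n(X)=1-X+\Pi_1X,\qquad e(X)=\pi_0(1-X)+\pi_1X .
\]
Both are nonincreasing in $X$. Let $f(z)=z/(1+z)$. By the utility formulas of~\cite[\S II-A]{KSS}, an ISP with load $\ell$ and \emph{price} $k$ pays
\begin{align*}
&f(\ell n(X))&&\text{if it does not adopt},\\
&k+f(\ell e(X))&&\text{if it adopts}.
\end{align*}
Here $\ell=\Lambda/\mu$ is the attack rate divided by the detection rate. Costs are measured in units of $(C_{1I}(r+\mu)+C_{2I})/r$, where $r$ is the discount rate and $C_{1I},C_{2I}$ are the instantaneous and running damages of an intrusion. With purchase fee $c_0$ and usage cost $c$, the price is
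\begin{equation}\label{eq:price}
k=\frac{c+rc_0}{C_{1I}(r+\mu)+C_{2I}} .
\end{equation}

We allow finitely many classes of ISPs. Class $i$ is a fraction $m_i$ of the population and has load $\ell_i\in(0,\lambda]$ and price $k_i>0$. The damage parameters, $\mu$ and $r$ are common to all classes. Origins and targets are uniform over addresses, so load is proportional to subnet size, and class $i$ holds the \emph{address share}
\[
q_i=\frac{m_i\ell_i}{\sum_jm_j\ell_j}.
\]
Any positive shares that sum to one can be realized by a choice of the $m_i$. The model of~\cite{KSS} is the case of one class.

A \emph{profile} $x=(x_i)$ lists the fraction of each class that adopts. Its coverage is $X=\sum_iq_ix_i$, and its social cost is
\[
C(x)=\sum_im_i\big[x_i\big(k_i+f(\ell_ie(X))\big)+(1-x_i)f(\ell_in(X))\big].
\]
The benefit of adoption is $\Delta_i(X)=f(\ell_in(X))-f(\ell_ie(X))$. Note that $\Delta_i<1$. A profile is an \emph{equilibrium} if $x_i>0$ implies $\Delta_i(X)\ge k_i$, and $x_i<1$ implies $\Delta_i(X)\le k_i$.

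If $c_0=0$, the equilibria are the rest points of the best-response process of~\cite{KSS}. All our examples can be realized with $c_0=0$. For one class and any $c_0$, the unseeded process stops at the smallest equilibrium. When $c_0>0$, free copies create further rest points, which we do not count as equilibria.

The \emph{price of anarchy} ($\PoA$) is the cost of the worst equilibrium divided by $\min_xC(x)$. The \emph{price of stability} ($\PoS$) uses the best equilibrium instead. These are the reciprocals of the utility ratios in~\cite{KSS}. ``Worst case'' always means the supremum over admissible firewalls and over populations of the stated kind.

\subsection{Multiplicity of Equilibria}

For one class, \cite[Lemma~2.2]{KSS} asserts that $\Delta$ is decreasing, which would exclude tipping points. Its proof treats $y/(1+y)^2$ as increasing, which is true only for $y\le1$, and the lemma fails at high load. For load $4$ and the symmetric firewall with leak $1/2$,
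\[
\Delta(0)=2/15<1/6=\Delta(1).
\]
At any price between these values, zero adoption and full adoption are both strict equilibria. We therefore use only the cost formulas of~\cite{KSS}, and none of its theorems.

Call class $i$ \emph{willing at $Y$} if $\Delta_i(Y)\ge k_i$. Let $A(Y)$ be the total address share of the willing classes.

\begin{Lemma}\label{lem:greatest}
There is an equilibrium of greatest coverage $\bar X$, and $A(Y)<Y$ for every $Y>\bar X$.
\end{Lemma}

\begin{proof}
The function $A$ is upper semicontinuous, so $\bar X=\max\{Y\in[0,1]:A(Y)\ge Y\}$ exists. Every equilibrium has $A(X)\ge X$, and hence $X\le\bar X$. Classes that strictly prefer to adopt at $\bar X$ remain willing at nearby coverages, so their share is at most $\bar X$. Adding indifferent ISPs to them gives an equilibrium of coverage exactly $\bar X$.
\end{proof}

\subsection{Comparing an Equilibrium with Another Profile}

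From now on, $x^*$ is an equilibrium and $x$ is any profile, with coverages $X^*$ and $X$. We write $n^*,e^*$ and $n,e$ for the success probabilities at these coverages. No ISP gains at $x^*$ by changing its choice, so
\begin{equation}\label{eq:vi}
C(x^*)\le\sum_im_i\big[x_i\big(k_i+f(\ell_ie^*)\big)+(1-x_i)f(\ell_in^*)\big].
\end{equation}
When $X>X^*$ we have $n^*>0$, and we put
\[
B=X-X^*,\qquad t=n/n^*,\qquad p=e^*/n^* .
\]
A class with $x_i>x_i^*$ is called \emph{switching}. Its price is at least $\Delta_i(X^*)$. The adopters of $x$ in switching classes hold an address share of at least $B$.

\begin{Lemma}\label{lem:basic}
If $X\le X^*$, then $C(x^*)\le C(x)$. If $X>X^*$, then
\begin{gather*}
e\ge te^*,\qquad p\le t,\qquad Xp+1-X\le t,\\
1-X\le t(1-X^*),\qquad tC(x^*)\le C(x).
\end{gather*}
\end{Lemma}

\begin{proof}
The first claim follows from~\eqref{eq:vi} and monotonicity. Let $X>X^*$. Direct expansion gives
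\begin{align*}
en^*-e^*n&=B(\pi_1-\pi_0\Pi_1)\ge0,\\
n(1-X^*)-n^*(1-X)&=B\Pi_1\ge0 .
\end{align*}
Since $e^*\le\pi_0\le\Pi_1\le n$ and $n^*\le1$, we also have $p\le t$ and $Xe^*+(1-X)n^*\le n$. The last inequality follows from~\eqref{eq:vi}, $e\ge te^*$ and $f(tz)\ge tf(z)$.
\end{proof}

\section{ISPs of Equal Size}

In this section every ISP has load $\lambda$. Our upper bounds are nondecreasing in $\lambda$, so they also cover smaller loads.

\subsection{The Exact Price of Anarchy}

For $\lambda>0$, let $u\in(0,1)$ be the unique solution of
\begin{equation}\label{eq:u}
\lambda u^3(2-u)=4(1-u),
\end{equation}
and define
\[
R(\lambda)=\frac{4}{u(6-4u+u^2)} .
\]
As $\lambda$ grows, $u$ falls from $1$ to $0$, with $u\sim(2/\lambda)^{1/3}$. The denominator of $R$ is increasing in $u$. Hence $R$ is increasing, $R(0^+)=4/3$, and $R(\lambda)\sim\frac13(4\lambda)^{1/3}$.

\begin{Theorem}\label{thm:exact}
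For identical ISPs and every $\lambda>0$, the worst-case price of anarchy is exactly $R(\lambda)$.
\end{Theorem}

At high load, the extremal firewall has a leak $s$ of order $\lambda^{-2/3}$. A lone adopter still faces the large load $\lambda s$, so its benefit is only about $1/(\lambda s)$, and an equally small price deters it. Under full adoption the load would drop to $\lambda s^2$, which is small.

\begin{proof}
\emph{Step 1.} We show that for every $z>0$,
\begin{equation}\label{eq:max}
\max_{0\le s\le1}\big[f(sz)-f(s^2z)\big]=f(z)\Big(1-\frac1{R(z)}\Big).
\end{equation}
Put $s=u^2/2$. The derivative of the bracket in $s$ has the sign of
\[
1+s^2z-u(1+sz)=1-u-zu^3(2-u)/4 .
\]
This changes sign once, from positive to negative, at the solution of~\eqref{eq:u} with $\lambda=z$. There $1+s^2z=u(1+sz)$, and
\[
1+sz=\frac{2-u^2}{u(2-u)},\qquad f(z)=\frac{4(1-u)}{(2-u^2)(2-2u+u^2)} .
\]
The maximum is therefore
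\[
\frac{(1-u)(2-u)}{2-u^2}=f(z)\,\frac{(2-u)(2-2u+u^2)}{4},
\]
which is the right side of~\eqref{eq:max}.

\emph{Step 2: lower bound.} Take the symmetric firewall whose leak $s$ attains~\eqref{eq:max} for $z=\lambda$. Take $k$ slightly above $f(\lambda)-f(\lambda s)$. Then zero adoption is a strict equilibrium, of cost $f(\lambda)$. Full adoption costs $k+f(\lambda s^2)$, which can be made arbitrarily close to $f(\lambda)/R(\lambda)$.

\emph{Step 3: upper bound.} By Lemma~\ref{lem:basic} we may assume $X>X^*$ and $t<1$. Put $z=\lambda n^*$. Since $X^*<1$, we have $C(x^*)=f(z)$ and $k\ge f(z)-f(pz)$. Let $h(w)=f(w)-f(tw)$. Using $e\ge te^*$, we get
\begin{equation}\label{eq:gain}
C(x^*)-C(x)\le Xh(pz)+(1-X)h(z).
\end{equation}
If $t=0$, then $p=0$ and $X=1$, so the right side vanishes. Let $0<t<1$. The derivative
\[
h'(w)=(1+w)^{-2}-t(1+tw)^{-2}
\]
is nonnegative exactly when $w\le t^{-1/2}$. On that interval,
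\[
h''(w)=2t^2(1+tw)^{-3}-2(1+w)^{-3}\le0,
\]
because $h'(w)\ge0$ and $t/(1+tw)\le1/(1+w)$. Hence $\bar h(w)=\max_{0\le w'\le w}h(w')$ is concave and nondecreasing. By Jensen's inequality and $Xp+1-X\le t$, the right side of~\eqref{eq:gain} is at most
\begin{align*}
\bar h(tz)&=\max_{0\le s\le t}\big[f(sz)-f(tsz)\big]\\
&\le\max_{0\le s\le 1}\big[f(sz)-f(s^2z)\big].
\end{align*}
By~\eqref{eq:max}, $C(x)\ge C(x^*)/R(z)\ge C(x^*)/R(\lambda)$.
\end{proof}

\subsection{The Price of Stability}

The example above sits at zero adoption, a case that~\cite{KSS} sets aside as trivial. For identical ISPs, it is in fact the only source of large losses.

\begin{Theorem}\label{thm:two}
For identical ISPs, $\PoS\le2$. If $\Delta(0)>k$, then also $\PoA\le2$.
\end{Theorem}

\begin{proof}
Suppose that an equilibrium $x^*$ satisfies $\Delta\le k$ on $(X^*,1]$. In any profile with $X>X^*$, every ISP then pays at least $f(\lambda n)$. By~\eqref{eq:vi}, concavity and Lemma~\ref{lem:basic},
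\begin{align*}
C(x^*)-C(x)&\le Xf(\lambda e^*)+(1-X)f(\lambda n^*)\\
&\le f(\lambda n)\le C(x).
\end{align*}
The greatest equilibrium has this property by Lemma~\ref{lem:greatest}, which proves the first claim.

For the second, let $\alpha=1-\Pi_1$ and $\beta=\pi_0-\pi_1$. By~\eqref{eq:adm}, $\beta\le\alpha$. The derivative $\Delta'(Y)$ has the sign of
\[
\sqrt\beta\,(1+\lambda n(Y))-\sqrt\alpha\,(1+\lambda e(Y)),
\]
which is affine in $Y$ with slope $\lambda\sqrt{\alpha\beta}(\sqrt\beta-\sqrt\alpha)\le0$. So once $\Delta$ starts to decrease, it keeps decreasing. If $\Delta(0)>k$, an equilibrium with $X^*<1$ has $\Delta(X^*)\le k<\Delta(0)$. Thus every equilibrium has the property above.
\end{proof}

\subsection{The Effect of Unequal Prices}

The next estimate is also used in \S\ref{sec:mandate}. It concerns only the success probabilities and does not require $x^*$ to be an equilibrium. Write
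\[
\Delta^*=f(\lambda n^*)-f(\lambda e^*),\qquad G=f(\lambda e^*)-f(\lambda e).
\]

\begin{Lemma}\label{lem:G}
Let $B>0$, $t<1$, $0<\epsilon\le1$ and $M\ge B\Delta^*/\epsilon$. Then
\[
(1-t)G\le\big(M+f(\lambda e)\big)\Big(1+\tfrac13(4\lambda\epsilon^2)^{1/3}\Big).
\]
\end{Lemma}

\begin{proof}
We have $e^*-e\le\pi_0B$, $n^*-e^*\ge(1-t)n^*$ and $\pi_0\le n^*$. Hence
\[
\frac G{\Delta^*}=\frac{(e^*-e)(1+\lambda n^*)}{(n^*-e^*)(1+\lambda e)}\le\frac{B(1+\lambda\pi_0)}{1-t}.
\]
With $y=\epsilon\lambda\pi_0$ and $\nu=\lambda\epsilon^2$, this gives $M\ge(1-t)G/(1+y)$. Also $e\ge\pi_1\ge\pi_0^2$, so
\[
f(\lambda e)=\lambda e\,\big(1-f(\lambda e)\big)\ge\lambda\pi_0^2\,G=Gy^2/\nu .
\]
It remains to bound $[1/(1+y)+y^2/\nu]^{-1}$. This equals $1$ at $y=0$. For $y>0$, it is at most
\[
1+\Big[\frac1y+\frac{y^2}\nu\Big]^{-1}\le1+\tfrac13(4\nu)^{1/3},
\]
by the inequality of arithmetic and geometric means.
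\end{proof}

\begin{Theorem}\label{thm:prices}
For equal sizes and arbitrary prices,
\[
\PoA\le\tfrac13(4\lambda)^{1/3}+3 .
\]
For every $\lambda>1$, there is an instance with two prices and a unique equilibrium in which $\PoS\ge\lambda^{1/3}/6$.
\end{Theorem}

Thus the guarantee of Theorem~\ref{thm:two} does not survive a small minority of ISPs for which the firewall is expensive.

\begin{proof}
Assume $X>X^*$ and $t<1$, and let $K=\sum_im_ix_ik_i$. The switching classes give $K\ge B\Delta^*$, and clearly $C(x)\ge K+f(\lambda e)$. By~\eqref{eq:vi},
\[
C(x^*)\le K+f(\lambda e)+G+(1-X)\Delta^* .
\]
Lemma~\ref{lem:basic} gives $(1-t)(1-X)\le tB$. Therefore
\[
(1-t)C(x^*)\le C(x)+(1-t)G .
\]
Apply Lemma~\ref{lem:G} with $\epsilon=1$ and $M=K$, and add the inequality $tC(x^*)\le C(x)$. This proves the upper bound.

For the example, let $\delta=\lambda^{-1/3}$ and take the symmetric firewall with leak $s=\delta^2$. A fraction $\delta$ of the ISPs has price $1$, and never adopts. The others have a positive price below both $\delta$ and $\min_Y\Delta(Y)$, and always adopt. In the unique equilibrium, $\lambda e^*\ge\lambda s\delta=1$, so the cost is at least $1/2$. Full adoption costs at most $2\delta+\lambda s^2=3\delta$.
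\end{proof}

\section{ISPs of Unequal Size}

With unequal sizes it is convenient to count costs per address. Define
\[
\kappa_i=k_i/\ell_i,\qquad g_i(b)=f(\ell_ib)/\ell_i=b/(1+\ell_ib).
\]
Then $S(x)=C(x)/\sum_jm_j\ell_j$ satisfies
\[
S(x)=\sum_iq_i\big[x_i(\kappa_i+g_i(e))+(1-x_i)g_i(n)\big].
\]
Each $g_i$ is increasing, concave and $1$-Lipschitz, with $g_i(0)=0$. For $X>X^*$ and a target ratio $\rho>1$, put
\[
\omega_i=(\rho-1)\kappa_i-g_i(e^*)+\rho g_i(e)+(e^*-\rho e)^+ .
\]
Let $W=\sum_iq_ix_i\omega_i$, and in this section let $K=\sum_iq_ix_i\kappa_i$. All three upper bounds below rest on the following lemma.

\begin{Lemma}\label{lem:charge}
If $X>X^*$ and $\rho>1$, then
\begin{equation}\label{eq:charge}
S(x^*)-\rho S(x)\le\frac{Bn^*}{4(\rho-1)}-W .
\end{equation}
Moreover, every class satisfies $\omega_i\ge(\rho-1)\kappa_i$ and
\begin{equation}\label{eq:omega}
\omega_i\ge(\rho-1)\kappa_i-g_i(e^*)+\rho g_i(e^*/\rho).
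\end{equation}
\end{Lemma}

\begin{proof}
For $0\le b\le b^*$, concavity and $g_i(b^*)\le b^*$ give
\[
g_i(b^*)-\rho g_i(b)\le(b^*-\rho b)^+ .
\]
This yields $\omega_i\ge(\rho-1)\kappa_i$. Inequality~\eqref{eq:omega} follows from monotonicity of $g_i$ if $e\ge e^*/\rho$, and from the Lipschitz property otherwise. By~\eqref{eq:vi}, $S(x^*)-\rho S(x)\le T-W$, where
\[
T=X(e^*-\rho e)^++(1-X)(n^*-\rho n)^+ .
\]
We must show that $T\le Bn^*/(4(\rho-1))$. If $n^*\le\rho n$, then $e^*\le\rho e$ by Lemma~\ref{lem:basic}, and $T=0$. So assume $n^*>\rho n$. For $v\in[0,1]$ we have
\begin{equation}\label{eq:quad}
v(1-\rho v)=v(1-v)-(\rho-1)v^2\le\frac{1-v}{4(\rho-1)} .
\end{equation}

If $e^*\le\rho e$, take $v=(1-X)/(1-X^*)\le t$. Then
\[
T\le(1-X^*)\,n^*v(1-\rho v),
\]
and~\eqref{eq:quad} gives the claim because $(1-X^*)(1-v)=B$.

If $e^*>\rho e$, let $Q(Y,Z)=Ye(Z)+(1-Y)n(Z)$ and $Q_0=Q(X^*,X^*)>0$. Expanding, and using~\eqref{eq:adm},
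\begin{gather*}
Q(X^*,X)-Q(X,X^*)=B(\Pi_1-\pi_0)\ge0,\\
Q(X,X)Q_0-Q(X,X^*)Q(X^*,X)=B^2(\pi_1-\pi_0\Pi_1)\ge0 .
\end{gather*}
With $v=Q(X,X^*)/Q_0$, it follows that $Q(X,X)\ge v^2Q_0$. Hence
\[
T=Q(X,X^*)-\rho Q(X,X)\le Q_0\,v(1-\rho v).
\]
Finally, $Q_0(1-v)=B(n^*-e^*)\in[0,Bn^*]$, so~\eqref{eq:quad} applies again.
\end{proof}

\subsection{The Price of Anarchy}

\begin{Theorem}\label{thm:sizes}
Let $\lambda\ge8$. For arbitrary sizes and prices,
\[
\PoA\le\big(1+\tfrac12\lambda^{1/3}\big)^2 .
\]
There is an instance with two sizes and a single price in which $\PoA\ge\frac14\lambda^{2/3}$.
\end{Theorem}

The exponent doubles because the ISPs that should adopt are not the ones that suffer most. The losses of a large ISP saturate, but the attacks leaving its subnet do not. Small ISPs bear these attacks in full.

\begin{proof}
\emph{Lower bound.} Take the symmetric firewall with leak $s\le1/8$. \emph{Small} ISPs have load $s$ and address share $\delta=3s/(1-s)$. \emph{Large} ISPs have load $\lambda$ and hold the remaining addresses. At zero adoption, $S\ge\delta/(1+s)\ge3s$. If exactly the large ISPs adopt, then $n=4s$ and $e=4s^2$, so
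\[
S(x)\le K+4s\delta+4s^2(1-\delta)=K+16s^2 .
\]
Consequently,
\begin{equation}\label{eq:template}
\frac{S(0)}{S(x)}\ge\frac{3s}{K+16s^2} .
\end{equation}
Choose $s=\frac12\lambda^{-2/3}$ and the common price $k=1/(\lambda s)$. At zero adoption, the benefit of a large ISP is below $1/(1+\lambda s)<k$, and that of a small ISP is below $s<k$. So zero adoption is a strict equilibrium. Since $K\le k/\lambda=8s^2$, the ratio is at least $1/(8s)=\frac14\lambda^{2/3}$.

\emph{Upper bound.} Let $\sigma=1+\frac12\lambda^{1/3}\ge2$ and $\rho=\sigma^2$, so that $\lambda=8(\sigma-1)^3$. By Lemma~\ref{lem:basic} we may assume $X>X^*$ and $p\le t<1/\rho$. By Lemma~\ref{lem:charge}, it suffices to prove $\omega_i\ge n^*/(4(\rho-1))$ for each switching class.

For such a class, $\kappa_i\ge g_i(n^*)-g_i(e^*)$. Put $y=\ell_in^*$ and $z=\ell_ie^*$, so that $\rho z\le y\le\lambda$. Then~\eqref{eq:omega} gives
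\[
\ell_i\omega_i\ge(\rho-1)\Big[f(y)-\frac{\rho z}{(1+z)(\rho+z)}\Big].
\]
So it suffices to show that
\[
F(y):=f(y)-\frac{\rho z}{(1+z)(\rho+z)}-\frac y{4(\rho-1)^2}\ge0 .
\]
For fixed $z$, the function $F$ is concave. We therefore check only the endpoints $y=\lambda$ and $y=\rho z$.

Since $(1+z)(\rho+z)\ge z(\sigma+1)^2$, we have
\begin{align*}
F(\lambda)&\ge1-\frac1{1+\lambda}-\frac{\sigma^2+2(\sigma-1)}{(\sigma+1)^2}\\
&=\frac3{(\sigma+1)^2}-\frac1{1+\lambda}.
\end{align*}
This is positive, because $(\sigma+1)^2\le9(\sigma-1)^2\le3\lambda$.

At the other endpoint,
\[
F(\rho z)=\rho z\Big[\frac{\rho-1+z+z^2}{(1+\rho z)(1+z)(\rho+z)}-\frac1{4(\rho-1)^2}\Big].
\]
Comparing coefficients shows that
\[
(1+\rho z)(1+z)\le(\rho+1)(\rho-1+z+z^2).
\]
Also $z\le\lambda/\rho\le\rho-1$, since
\[
\rho(\rho-1)-\lambda=(\sigma-1)\big[(\sigma-2)^2(\sigma-3)+4\big]>0 .
\]
The first fraction in the bracket is thus at least $1/((\rho+1)(2\rho-1))$. This exceeds $1/(4(\rho-1)^2)$, because $2\rho^2-9\rho+5>0$ for $\rho\ge4$.
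\end{proof}

\subsection{The Price of Stability}

We now ask how much is gained by steering the ISPs to their best equilibrium. The extra information is that at every higher coverage, some of the required adopters would refuse.

\begin{Lemma}\label{lem:refuse}
Let $x^*$ be the greatest equilibrium and $\rho\ge1+2\sqrt\lambda$. Suppose that $S(x^*)>\rho S(x)$. Then $X>X^*$, $p<1/\rho$, and
\begin{equation}\label{eq:Wsmall}
W<\frac{Bn^*}{4(\rho-1)} .
\end{equation}
Put $y_i=\ell_in^*\le\lambda$. For every $v\in(0,1)$, the adopters of $x$ that satisfy
\begin{equation}\label{eq:refuse}
k_i>f(y_iv)-f\big(y_i(1/\lambda+pv)\big)
\end{equation}
hold an address share of at least $vB$.
\end{Lemma}

\begin{proof}
The first three claims follow from Lemmas~\ref{lem:basic} and~\ref{lem:charge}. If $e>n^*/\lambda$, then $g_i(e)\ge n^*/(2\lambda)$ for every class, and so
\[
\omega_i\ge n^*\Big(\frac\rho{2\lambda}-\frac1\rho\Big)\ge\frac{n^*}{\rho-1} .
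\]
Since $X\ge B$, this contradicts~\eqref{eq:Wsmall}. Hence $e\le n^*/\lambda$.

Let $Y=X-vB>X^*$. The functions $n(\cdot)$ and $e(\cdot)$ are affine, so $n(Y)\ge vn^*$ and $e(Y)\le n^*(1/\lambda+pv)$. Every class that is unwilling at $Y$ therefore satisfies~\eqref{eq:refuse}. By Lemma~\ref{lem:greatest}, the unwilling adopters of $x$ hold a share greater than $X-Y=vB$.
\end{proof}

\begin{Theorem}\label{thm:possizes}
For arbitrary sizes, a single price and $\lambda\ge144$, the worst-case price of stability lies between $\frac12\sqrt\lambda$ and $1+2\sqrt\lambda$.
\end{Theorem}

\begin{proof}
For the lower bound, take leak $0$ and price $1$, so that nobody ever adopts. Give address share $\delta=\lambda^{-1/2}$ to ISPs of load $\ell_0$, and the rest to ISPs of load $\lambda$. The equilibrium has $S\ge\delta/(1+\ell_0)$. If the large ISPs adopt, then $S\le\delta^2+1/\lambda=2/\lambda$. Now let $\ell_0\to0$.

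For the upper bound, let $\rho=1+2\sqrt\lambda$ and suppose that the hypothesis of Lemma~\ref{lem:refuse} holds. Since $W\ge(\rho-1)K$, inequality~\eqref{eq:Wsmall} gives $K<Bn^*/(16\lambda)$. Take $v=\lambda^{-1/2}\le1/12$, so that $pv\le1/\lambda$. Consider the adopters that satisfy~\eqref{eq:refuse}.

If one of them has $y_iv\ge3$, then the common price exceeds $f(3)-f(2)=1/12$, and $K\ge X/(12\lambda)$. Otherwise, each of them has
\[
\kappa_i=n^*k_i/y_i>n^*(v/4-2v^2)\ge n^*v/12,
\]
and $K\ge Bn^*v^2/12$. In both cases $K\ge Bn^*/(12\lambda)$, a contradiction.
\end{proof}

When prices vary as well, the best equilibrium is almost as bad as the worst.

\begin{Theorem}\label{thm:posboth}
For arbitrary sizes and prices, the worst-case price of stability is
\[
\Big(\frac14+o(1)\Big)\Big(\frac{3\lambda^2}{\ln\lambda}\Big)^{1/3}\qquad\text{as }\lambda\to\infty .
\]
The lower bound holds for instances with two sizes and a unique equilibrium.
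\end{Theorem}

In these instances, no choice of initial seeding can select a better equilibrium. Each price on a ladder is set just high enough that adoption unravels from the top. The logarithm is the total cost of the ladder.

\begin{proof}
Let $H=\frac13\ln\lambda$.

\emph{Lower bound.} Use the firewall and the two sizes that gave~\eqref{eq:template}, now with $s=\frac12(H/\lambda^2)^{1/3}$. Small ISPs have price $1$ and are never willing. The benefit of a large ISP at coverage $Y$ is strictly below the increasing function
\[
\psi(Y)=\frac1{1+\lambda s(1-Y)} .
\]
Split the large ISPs into $J$ classes of equal address share. Give class $j$ the price $\psi(Y_j)$, where $Y_j=j(1-\delta)/J$. This class is willing at $Y$ only if $Y_j<Y$. Hence $A(Y)<Y$ for all $Y>0$, and zero adoption is the only equilibrium.

Let all large ISPs adopt. Then $K$ is a Riemann sum for $\lambda^{-1}\int_0^{1-\delta}\psi$. For sufficiently large $J$,
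\[
K\le\frac1\lambda\int_0^1\psi(Y)\,dY=\frac{\ln(1+\lambda s)}{\lambda^2s}=(8+o(1))s^2 .
\]
By~\eqref{eq:template}, the ratio is at least $(1-o(1))/(8s)$, as claimed.

\emph{Upper bound.} Fix $\eta>0$, and let
\[
\rho=\frac{1+\eta}4\Big(\frac{\lambda^2}H\Big)^{1/3},\qquad\theta=\frac{1+\lambda}{(\rho-1)^2}=o(1).
\]
Suppose that the hypothesis of Lemma~\ref{lem:refuse} holds for some large $\lambda$. All $o(1)$ terms below depend only on $\lambda$ and $\eta$.

Since $n^*-e^*\ge(\rho-1)e^*$, a switching class satisfies
\[
\kappa_i\ge\frac{n^*-e^*}{(1+\ell_in^*)(1+\ell_ie^*)}\ge\frac{\rho-1}{1+\lambda}\,g_i(e^*).
\]
Also $\rho g_i(e^*/\rho)\ge e^*/(1+\lambda/\rho^2)\ge(1-\theta)e^*$. By~\eqref{eq:omega}, such a class has
\[
\omega_i\ge(1-\theta)\big(e^*+(\rho-1)\kappa_i\big).
\]
Every other class has $\omega_i\ge(\rho-1)\kappa_i$. Therefore
\begin{equation}\label{eq:Wbig}
W\ge(1-\theta)\big(Bn^*p+(\rho-1)K\big).
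\end{equation}

Next we bound $K$. For $v\ge v'\ge0$, the quotient
\[
\frac{f(yv)-f(yv')}y=\frac{v-v'}{(1+yv)(1+yv')}
\]
is nonincreasing in $y$. So~\eqref{eq:refuse} implies $\kappa_i\ge n^*\phi(v)$, where
\[
\phi(v)=\frac1\lambda\Big(\frac1{2+\lambda pv}-\frac1{1+\lambda v}\Big).
\]
(If $v<1/\lambda+pv$, then $\phi(v)<0$ and the claim is trivial.) Arrange the addresses of the adopters in decreasing order of $\kappa_i$. By Lemma~\ref{lem:refuse}, the value at position $vB$ is at least $n^*\phi(v)$. Integrating over $v$ gives $K\ge Bn^*I(p)$, where $I(p)=\int_0^1\phi(v)\,dv$. The function $I$ is nonincreasing, and for $p>0$,
\[
I(p)=\frac1{\lambda^2}\Big(\frac{\ln(1+\lambda p/2)}p-\ln(1+\lambda)\Big).
\]
For $\lambda^{-2/3}\le p<1/\rho$, this is at least $(1-o(1))H/(\lambda^2p)$. Hence
\[
p+(\rho-1)I(p)\ge(2-o(1))\frac{\sqrt{\rho H}}\lambda=\frac{(1+\eta)^{3/2}-o(1)}{4\rho}.
\]
For $p<\lambda^{-2/3}$, monotonicity of $I$ shows that the same bound holds with a loss of at most $\lambda^{-2/3}=o(1/\rho)$. Substituting in~\eqref{eq:Wbig} contradicts~\eqref{eq:Wsmall} for large $\lambda$.
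\end{proof}

\section{The Limits of a Partial Mandate}\label{sec:mandate}

The analysis in~\cite{KSS} concludes that a regulator should act on ISPs as well as on firewalls. We now determine how many ISPs it must reach. Consider identical ISPs of load $\lambda$. A fraction $1-\epsilon$ is compelled to adopt, and the others play best responses. We compare the outcome with the best profile that obeys the mandate, so that compelling too many ISPs is not counted as a loss.

\begin{Theorem}\label{thm:mandate}
For all $\lambda>0$ and $0<\epsilon\le1$, the worst-case ratio under this mandate lies between
\[
\tfrac13(4\lambda\epsilon^2)^{1/3}-\tfrac23\quad\text{and}\quad\tfrac13(4\lambda\epsilon^2)^{1/3}+4 .
\]
\end{Theorem}

The ratio therefore stays bounded exactly when $\epsilon=O(\lambda^{-1/2})$. Compelling any fixed fraction below one improves the worst case by only a constant factor.

\begin{proof}
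The compelled ISPs adopt in both $x^*$ and $x$, so~\eqref{eq:vi} and Lemma~\ref{lem:basic} remain valid. Assume $X>X^*$ and $t<1$. Some free ISPs abstain at $x^*$, so $k\ge\Delta^*$. Also $B\le\epsilon$. Hence Lemma~\ref{lem:G} applies with $M=k$. Since $X\ge1-t$, we have
\begin{align*}
C(x^*)&\le k+f(\lambda e)+G,\\
C(x)&\ge(1-t)\big(k+f(\lambda e)\big).
\end{align*}
Together these give
\[
(1-t)^2C(x^*)\le\big(2+\tfrac13(4\lambda\epsilon^2)^{1/3}\big)C(x).
\]
Adding $2tC(x^*)\le2C(x)$ proves the upper bound.

For the lower bound, let $w=(\lambda\epsilon^2/2)^{1/3}$. There is nothing to prove if $w\le1$. Otherwise, take the price $k=1/w$ and the symmetric firewall with leak $s=w/(\lambda\epsilon)=\epsilon/(2w^2)$. At coverage $1-\epsilon$ we have $\lambda e^*\ge\lambda s\epsilon=w$, so the benefit is below $1/(1+w)<k$. Thus no free ISP adopts, and the cost is at least $f(w)$. Full adoption costs at most $k+\lambda s^2=3/(2w)$. The ratio is at least $\frac23wf(w)\ge\frac23(w-1)$.
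\end{proof}

\section{The Largest Gain from Shortsightedness}

Consider identical ISPs of load $\lambda$, with $c>0$. Let $k(r)$ be the price~\eqref{eq:price} at discount rate $r$, and let $x^*(r)$ be the smallest equilibrium at that price. In our units, the social price of shortsightedness of~\cite{KSS} is
\[
SoPoSh(r)=\frac{C(x^*(0^+))}{C(x^*(r))},
\]
where both costs are evaluated at the price $k(0)$. The limit $x^*(0^+)$ exists, because $k(r)$ is monotone in $r$ and the smallest equilibrium is monotone in the price. A value above one means that the shortsighted population pays less. It is observed in~\cite{KSS} that shortsightedness can help, and we can now say by how much.

\begin{Theorem}\label{thm:short}
For identical ISPs and every $\lambda>0$, the supremum of $SoPoSh(r)$ over firewalls, cost parameters and $r$ is exactly $R(\lambda)$.
\end{Theorem}

\begin{proof}
By continuity, $x^*(0^+)$ is an equilibrium at the price $k(0)$. Theorem~\ref{thm:exact} gives the upper bound.

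For the lower bound, use the firewall from Step~2 of that theorem. Take $c_0=0$ and $C_{1I}>0$, and choose $c$ so that $k(0)$ is slightly above $\Delta(0)$. Then $x^*(r)=0$ for all small $r$. As $r\to\infty$, the price $k(r)$ tends to $0$ and falls below $\min_Y\Delta(Y)>0$, so $x^*(r)=1$. The ratio is then $C(0)/C(1)$, which is arbitrarily close to $R(\lambda)$.
\end{proof}

\section{Conclusion}

In this model, no efficiency guarantee for voluntary adoption can be independent of the attack load. For identical ISPs the loss is a failure of coordination, since the best equilibrium is within a factor $2$ of optimal. Once prices or subnet sizes differ, even a unique equilibrium can be worse than the optimum by a power of the load.

We have found the leading constant of the price of anarchy in all four cases of Table~\ref{tab:results}, and that of the price of stability in the most general case. In the other three cases, the price of stability is determined only up to a constant factor. Those constants remain open, as do the corresponding bounds for cooperating firewalls and for non-uniform targeting.

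\end{document}
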